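# A Short Proof of a Corrected Generalisation Bound for Continual Learning with Orthogonal Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Bennani, Doan and Sugiyama (2020) stated a generalisation bound for Continual Learning with SGD and Orthogonal Gradient Descent (OGD) in the Neural Tangent Kernel regime. We show that this bound is false as printed. For OGD, it fails even up to a constant factor. We then give a short proof of a corrected bound, which covers both algorithms, every task and every bounded Lipschitz loss. Once the tasks preceding a given task are fixed, all the remaining training adds a single linear function to the model, and one identity controls its norm and its training error. Finally, we show by examples that each correction is needed.

## 1 Introduction

In Continual Learning, one model is trained on a sequence of tasks, and later training may degrade what was learned earlier. OGD (Farajtabar et al., 2020) limits this damage by moving orthogonally to the model's gradients on past samples. The main theorem of Bennani et al. (2020, Thm. 3) bounds the population loss of the final model on each task, for SGD and OGD, in the Neural Tangent Kernel (NTK) regime.

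Their proof writes the model as a sum of kernel regressors, one per task, and bounds the Rademacher complexity of a sum of balls in different Hilbert spaces. We work with a single weight vector instead. **The printed inequality is false, so what we prove is a corrected statement.**

This paper makes three contributions.

1. We recover the convergence and no-forgetting theorems of Bennani et al. (their Thms. 1 and 2) in a few lines (Lemmas 1 and 2).
2. We prove the corrected generalisation bound by one argument for SGD and OGD, and for past and current tasks (Sec. 5, Thm. 1). The only outside result used is McDiarmid's inequality.
3. We refute the printed bound and justify each correction (Sec. 6). We also give conditions under which its form is recovered (Cor. 1).

## 2 Related works

The framework, the recursive kernel regression formula, the no-forgetting property and the task dissimilarity are due to Bennani et al. (2020). J. Liu et al. (2024) state a bound of the same structure for parameter-efficient fine-tuning. Taheri et al. (2025) bound test-time forgetting in expectation through algorithmic stability. We know of no earlier correction or shorter proof of the theorem studied here.

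Weight displacements have been used before. H. Liu et al. (2019) bound the distance from the pretrained weights in a two-task setting. Doan et al. (2021, Lemma 1) express forgetting through the total displacement between two tasks. Our identity (3) is a form of the known formula for the minimum of the ridge objective (see Zhdanov and Kalnishkan, 2013).

The probabilistic tools are classical. Step 1 in the proof of Lemma 3 is the textbook symmetrisation and contraction argument (Ledoux and Talagrand, 1991; Bartlett and Mendelson, 2002; Mohri et al., 2018), included for completeness. Arora et al. (2019) and Heckel (2022) handle a data-dependent radius by a union bound over integer radii. We use a variant of this peeling device (see also Bartlett et al., 2005). It groups radii by expected Rademacher complexity, which avoids any extra logarithm.

## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, and $k,\tau,T$ for task indices.

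### 3.1 Continual Learning

Task $k$ provides $n_k$ independent samples $(x_{k,i},y_{k,i})$ from a distribution $\mathcal D_k$ on $\mathbb R^d\times\{-1,1\}$, independently of the other tasks. We collect them as $(X_k,y_k)$. Given a loss $\ell$, the population and empirical losses are
$$
L_\tau(f)=\mathbb E_{(x,y)\sim\mathcal D_\tau}\,\ell(f(x),y),\qquad 
\hat L_\tau(f)=\frac1{n_\tau}\sum_{i}\ell(f(x_{\tau,i}),y_{\tau,i}).
$$

### 3.2 Neural Tangent Kernel

As in Bennani et al., the network is identified with its linearisation $x\mapsto f_0(x)+\langle w,\phi(x)\rangle$. Here $w\in\mathbb R^p$ is measured from a fixed initialisation and $\phi=\nabla_w f_0$. Let $\Phi_k$ be the matrix with rows $\phi(x_{k,i})^\top$. The weights and the model at the end of task $k$ are $w_k$ and $f_k$. The residual before task $k$ is $\tilde y_k=y_k-f_{k-1}(X_k)$.

### 3.3 SGD and OGD for Continual Learning

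For SGD, let $P_k=I$. For OGD, let $P_k$ be the orthogonal projector onto the orthogonal complement of all features $\phi(x_{l,i})$ with $l<k$. On task $k$, the weights are $w_{k-1}+u$, where $u$ starts at $0$ and follows
$$
u\leftarrow u-\eta_kP_k\nabla_u\big(\|\Phi_ku-\tilde y_k\|^2+\lambda\|u\|^2\big).\tag{1}
$$
Thus, as in the original analysis, gradients are exact and the memory of OGD is unlimited.

The kernel of task $k$ is $\kappa_k(x,x')=\phi(x)^\top P_k\phi(x')$, with Gram matrix $K_k=\Phi_kP_k\Phi_k^\top$. We take $\lambda>0$, or $\lambda=0$ if every $K_k$ is invertible. Define
$$
\alpha_k=(K_k+\lambda I)^{-1}\tilde y_k,\qquad 
S_k=\tilde y_k^\top(K_k+\lambda I)^{-1}\tilde y_k,\qquad 
H_{k,\tau}=\|\kappa_k(X_\tau,X_k)\alpha_k\|^2 .
$$
The last two quantities are the *NTK task dissimilarity* and the forgetting term of Bennani et al.

## 4 Convergence: one identity per task

The following lemma contains all that we need about a single task. The proofs are in the appendices.

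**Lemma 1 (Training on one task).** *If $0<\eta_k<1/\|K_k+\lambda I\|$, then (1) converges linearly to $u_k:=w_k-w_{k-1}=P_k\Phi_k^\top\alpha_k$. Moreover,*
$$
f_k(x)=f_{k-1}(x)+\kappa_k(x,X_k)\alpha_k,\qquad y_k-f_k(X_k)=\lambda\alpha_k,\tag{2}
$$
$$
\|u_k\|^2+\lambda\|\alpha_k\|^2=S_k.\tag{3}
$$

By (3), the dissimilarity controls both the distance travelled and the remaining training error. We assume this step size condition from now on.

## 5 Generalisation: the remaining tasks as one displacement

We first describe the total displacement from task $\tau$ onwards. We then state the theorem and compare it with the printed one.

### 5.1 Memorisation and displacement

**Lemma 2 (Total displacement).** *For $\tau\le T$, the vector $v=w_T-w_{\tau-1}$ satisfies $P_\tau v=v$ and*
$$
\|v\|\le B_{\tau,T}:=
\begin{cases}
\sum_{k=\tau}^T\sqrt{S_k}&\text{for SGD},\\[4pt]
\big(\sum_{k=\tau}^TS_k\big)^{1/2}&\text{for OGD}.
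\end{cases}
$$
*For OGD, we also have $f_T(X_\tau)=f_\tau(X_\tau)$.*

### 5.2 The generalisation theorem

**Theorem 1 (Corrected generalisation bound for SGD and OGD).** *Fix a task $\tau$ and $\delta\in(0,1)$. Let $\ell:\mathbb R\times\mathbb R\to[0,c]$ be $c$-Lipschitz in its first argument. With probability at least $1-\delta$, simultaneously for all $T\ge\tau$,*
$$
L_\tau(f_T)\le \hat L_\tau(f_T)+4c\,R_{\tau,T}+3c\sqrt{\frac{\log(2/\delta)}{2n_\tau}},
\qquad R_{\tau,T}=\frac{\sqrt{\operatorname{tr}K_\tau}}{n_\tau}\,B_{\tau,T}.\tag{4}
$$
*The mean squared training error $\|f_T(X_\tau)-y_\tau\|^2/n_\tau$ is at most*
$$
M_{\tau,T}=
\begin{cases}
\dfrac{\lambda^2}{n_\tau}\,\tilde y_\tau^\top(K_\tau+\lambda I)^{-2}\tilde y_\tau&\text{for OGD, and for SGD with }\tau=T,\\[10pt]
\dfrac1{n_\tau}\Big(\lambda\|\alpha_\tau\|+\displaystyle\sum_{k=\tau+1}^T\sqrt{H_{k,\tau}}\Big)^2&\text{for SGD with }\tau<T.
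\end{cases}
$$
*Hence $\hat L_\tau(f_T)$ in (4) may be replaced by $M_{\tau,T}$ if $\ell(a,y)\le(a-y)^2$, and by $c\sqrt{M_{\tau,T}}$ if only $\ell(y,y)=0$.*

The terms can be read as follows.

- $M_{\tau,T}$ is the cost of regularisation and, for SGD, of forgetting. For OGD it is at most $\lambda S_\tau/n_\tau$, by (3).
- $R_{\tau,T}$ has no summand for the tasks before $\tau$. For OGD, the later tasks add in squares because their updates are orthogonal.
- The confidence term does not depend on the number of tasks.

The only probabilistic ingredient is a statement about one sample and one linear class.

**Lemma 3 (Linear predictors of any norm).** *Let $z,z_1,\dots,z_n$ be i.i.d., let $\psi(z)\in\mathbb R^p$, and let $g(\cdot,z):\mathbb R\to[0,1]$ be $1$-Lipschitz for each $z$. Put $g_v(z)=g(\langle v,\psi(z)\rangle,z)$. For $\delta\in(0,1)$, with probability at least $1-\delta$, every $v\in\mathbb R^p$ satisfies*
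$$
\mathbb E_z\,g_v(z)\le\frac1n\sum_ig_v(z_i)+\frac{4\|v\|}n\Big(\sum_i\|\psi(z_i)\|^2\Big)^{1/2}+3\sqrt{\frac{\log(2/\delta)}{2n}}.
$$

### 5.3 Relation to the printed bound

In our notation, Theorem 3 of Bennani et al. asserts that, for the same losses and with probability at least $1-\delta$,
$$
L_\tau(f_T)\le\frac{\lambda^2S_\tau}{n_\tau}+\frac1{n_T}\sum_{k=\tau+1}^TH_{k,\tau}+R_T+3c\sqrt{\frac{\log(2/\delta)}{2n_T}},
\qquad R_T=\sum_{k=1}^T\frac{\sqrt{S_k\operatorname{tr}K_k}}{n_k}.\tag{P}
$$
The sum of the $H_{k,\tau}$ is absent for OGD. Theorem 1 makes six corrections.

1. The displacement on a later task $k$ is weighted by $\sqrt{\operatorname{tr}K_\tau}/n_\tau$, in place of $\sqrt{\operatorname{tr}K_k}/n_k$.
2. The squared training error replaces $\hat L_\tau$ only when the squared loss dominates $\ell$. The original proof identifies the two losses.
3. The regularisation term contains $(K_\tau+\lambda I)^{-2}$, in place of $(K_\tau+\lambda I)^{-1}$.
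4. The forgetting term keeps its cross terms.
5. The sample size is $n_\tau$, in place of $n_T$.
6. The complexity term has the factor $4c$. This factor already arises in the original proof, from its Theorem 4 and Lemma 3, but is missing from the statement.

**Corollary 1 (The printed form).** *Suppose that $\ell(a,y)\le(a-y)^2$, and that $\lambda\ge1$ or $\lambda=0$. If $\tau<T$, suppose also that $n_T\le n_\tau$ and that $\operatorname{tr}K_\tau/n_\tau^2\le\operatorname{tr}K_k/n_k^2$ for $\tau<k\le T$. Then (P) holds with $4cR_T$ in place of $R_T$ and, for SGD only, with its first two terms multiplied by $T-\tau+1$.*

## 6 The limits of the printed bound

The first correction is the most significant. Under OGD, a new task may lie almost entirely in the memorised subspace, so that $\operatorname{tr}K_k$ is small. Fitting it then takes a long step. This step preserves the predictions on past training points, but it can ruin those on unseen points from a past task.

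**Proposition 1 (Failure by an unbounded factor).** *There are two-task problems with $n_1=n_2=n$, $\lambda=1$, feature norms in $[1,\sqrt2]$ and $\ell(a,y)=\min\{1,(a-y)^2\}$ on which OGD behaves as follows. With probability tending to $1$ as $n\to\infty$, we have $L_1(f_2)\ge1/9-o(1)$, while the right-hand side of (P) is $O(n^{-1/2})$ for fixed $\delta$.*

**Proposition 2 (The other corrections).** *Theorem 1 becomes false if any one of corrections 2–5 is undone, or if $4c$ is replaced by a constant independent of $c$.*

We do not claim that the number $4$ is optimal.

## 7 Conclusion

Conditioning on earlier tasks reduces generalisation in linearised Continual Learning to a bound for one linear predictor. This removes the sums of Hilbert spaces and the separate generalisation arguments for SGD and OGD. It also shows a limit of OGD: later tasks leave past training errors unchanged, but they still affect past test errors through the length of their updates.

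## A Proofs overview

Appendices B and C contain the whole proof of Theorem 1. Lemmas 1 and 2 are linear algebra, and the theorem follows from one conditional application of Lemma 3. Appendix D contains the counterexamples.

The original proof applies a bound for a fixed function class to a class whose kernels and radii depend on the sample. Here, conditioning fixes the only kernel that is used, and Step 2 of Lemma 3 allows the radius to be random.

We use the following form of the inequality of McDiarmid (1989). Let $F$ be a function of $n$ independent variables that changes by at most $b/n$ when any one of them changes. Then, for $t\ge0$,
$$
\Pr(F>\mathbb EF+t)\le e^{-2nt^2/b^2}.
$$

## B Missing proofs of Section 4: Convergence

**Proof of Lemma 1.** The iterates of (1) have the form $u=P_k\Phi_k^\top\alpha$, where $\alpha$ starts at $0$ and follows
$$
\alpha\leftarrow\alpha-2\eta_k(K_k+\lambda I)(\alpha-\alpha_k).
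$$
The symmetric matrix $I-2\eta_k(K_k+\lambda I)$ has its eigenvalues in $(-1,1)$, so $\alpha\to\alpha_k$ linearly. This gives the formulas for $u_k$ and $f_k$. Since $\tilde y_k=(K_k+\lambda I)\alpha_k$,
$$
y_k-f_k(X_k)=\tilde y_k-K_k\alpha_k=\lambda\alpha_k,\qquad 
S_k=\alpha_k^\top(K_k+\lambda I)\alpha_k=\|u_k\|^2+\lambda\|\alpha_k\|^2.\qquad\blacksquare
$$

## C Missing proofs of Section 5: Generalisation

### C.1 Proof of Lemma 2

We have $v=\sum_{k=\tau}^Tu_k$, and $\|u_k\|^2\le S_k$ by (3). The ranges of the $P_k$ decrease with $k$, so $P_lu_k=u_k$ for $l\le k$. Hence $P_\tau v=v$. The triangle inequality gives the bound for SGD.

For OGD and $l<k$, we have $\Phi_lP_k=0$, and so $\Phi_lu_k=0$. Thus the predictions on $X_l$ do not change after task $l$. Also $\langle u_l,u_k\rangle=\alpha_l^\top\Phi_lu_k=0$, so $\|v\|^2=\sum_{k=\tau}^T\|u_k\|^2$. $\blacksquare$

### C.2 Proof of Lemma 3

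Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. For $B\ge0$, put
$$
Z(B)=\sup_{\|v\|\le B}\Big(\mathbb E_zg_v(z)-\frac1n\sum_ig_v(z_i)\Big),\qquad 
Q(B)=\mathbb E_\sigma\sup_{\|v\|\le B}\frac1n\sum_i\sigma_ig_v(z_i).
$$
Both are bounded and nondecreasing in $B$, and $Q\ge0$.

**Step 1: a fixed radius.** Let $(z_i')$ be an independent copy of the sample. By Jensen's inequality and the symmetry between $z_i$ and $z_i'$,
$$
\mathbb EZ(B)\le\mathbb E\sup_{\|v\|\le B}\frac1n\sum_i\sigma_i\big(g_v(z_i')-g_v(z_i)\big)\le2\,\mathbb EQ(B).\tag{5}
$$
For any bounded function $A$ on the ball,
$$
\begin{aligned}
\mathbb E_{\sigma_i}\sup_v\big[A(v)+\sigma_ig_v(z_i)\big]
&=\tfrac12\sup_{v,v'}\big[A(v)+A(v')+g_v(z_i)-g_{v'}(z_i)\big]\\
&\le\mathbb E_{\sigma_i}\sup_v\big[A(v)+\sigma_i\langle v,\psi(z_i)\rangle\big].
\end{aligned}\tag{6}
$$
Indeed, $g_v(z_i)-g_{v'}(z_i)\le|\langle v-v',\psi(z_i)\rangle|$, and exchanging $v$ and $v'$ removes the absolute value. Applying (6) to each $i$ in turn gives
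$$
Q(B)\le\frac Bn\,\mathbb E_\sigma\Big\|\sum_i\sigma_i\psi(z_i)\Big\|\le\frac Bn\Big(\sum_i\|\psi(z_i)\|^2\Big)^{1/2}.\tag{7}
$$
The middle expression of (6) lies between $\sup A$ and $\sup A+\frac12$, whatever $z_i$ is. Taking $A(v)=\sum_{l\ne i}\sigma_lg_v(z_l)$, we see that changing $z_i$ changes $Q(B)$ by at most $1/(2n)$. It changes $Z(B)$ by at most $1/n$.

**Step 2: all radii.** Let $s=\sqrt{\log(2/\delta)/(2n)}$ and $q=e^{-2ns^2}=\delta/2$. By (7), it suffices to show that, with probability at least $1-2q$,
$$
Z(B)\le4Q(B)+3s\quad\text{for all }B\ge0.\tag{8}
$$
Partition the radii into the deterministic intervals
$$
I_j=\big\{B\ge0:\ \tfrac34js\le\mathbb EQ(B)<\tfrac34(j+1)s\big\},\qquad j=0,1,2,\dots
$$
For nonempty $I_j$, let $Z_j=\sup_{I_j}Z$ and $Q_j=\inf_{I_j}Q$. These inherit the bounded differences of $Z$ and $Q$. By (5) and monotone convergence,
$$
\mathbb EZ_j\le\tfrac32(j+1)s,\qquad \mathbb EQ_j\ge\tfrac34js.
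$$

If (8) fails, then either $Z_0>3s$, or $Z_j-4Q_j>3s$ for some $j\ge1$. We apply McDiarmid's inequality to each event.

- For $Z_0$, take $b=1$ and $t=\frac32s$. The probability is at most $q^{9/4}$.
- For $Z_j-4Q_j$, take $b=3$ and $t=\frac32(j+1)s$. The probability is at most $q^{(j+1)^2/4}$.

From $j=3$ onwards, successive bounds have ratio at most $q^{9/4}$. Since $q\le\frac12$, the total is at most
$$
q+2q^{9/4}+\frac{q^4}{1-q^{9/4}}\le q\Big(1+2^{-1/4}+\frac{1/8}{1-2^{-9/4}}\Big)<q\,(1+0.841+0.159)=2q.\qquad\blacksquare
$$

### C.3 Proof of Theorem 1

Condition on the tasks before $\tau$. This fixes $f_{\tau-1}$ and $P_\tau$, and the sample of task $\tau$ remains i.i.d. Apply Lemma 3 to that sample, with $z=(x,y)$ and
$$
\psi(z)=P_\tau\phi(x),\qquad g(a,z)=\ell\big(f_{\tau-1}(x)+a,\,y\big)/c.
$$
Then $\sum_i\|\psi(z_i)\|^2=\operatorname{tr}K_\tau$. The conclusion holds for all vectors at once, so it holds for $v=w_T-w_{\tau-1}$, for every $T\ge\tau$. By Lemma 2, $\|v\|\le B_{\tau,T}$ and $P_\tau v=v$. The latter gives $g_v(z)=\ell(f_T(x),y)/c$. Multiplying by $c$ and averaging over the earlier tasks proves (4).

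For the training error, (2) gives
$$
f_T(X_\tau)-y_\tau=-\lambda\alpha_\tau+\sum_{k=\tau+1}^T\kappa_k(X_\tau,X_k)\alpha_k .
$$
The sum is empty if $\tau=T$, and it vanishes for OGD by Lemma 2. The triangle inequality then yields $M_{\tau,T}$.

If $\ell(a,y)\le(a-y)^2$, it follows that $\hat L_\tau(f_T)\le M_{\tau,T}$. If $\ell(y,y)=0$, then $\ell(a,y)\le c|a-y|$, and Cauchy–Schwarz gives $\hat L_\tau(f_T)\le c\sqrt{M_{\tau,T}}$. $\blacksquare$

### C.4 Proof of Corollary 1

For both algorithms $B_{\tau,T}\le\sum_{k=\tau}^T\sqrt{S_k}$, so the trace condition gives $R_{\tau,T}\le R_T$. By (3) and the condition on $\lambda$, we have $\lambda^2\|\alpha_\tau\|^2\le\lambda S_\tau\le\lambda^2S_\tau$. For SGD, apply Cauchy–Schwarz to the $T-\tau+1$ summands in $M_{\tau,T}$. Finally, use $1/n_\tau\le1/n_T$. $\blacksquare$

## D Missing proofs of Section 6: The limits of the printed bound

All examples use $f_0=0$ and $\phi(x)=x$, so the linearisation is exact. The vectors $e_j$ are orthonormal. Unless stated otherwise, $\lambda=1$, $\ell(a,y)=\min\{1,(a-y)^2\}$, $c=2$, $\tau=1$, and every task has $n\to\infty$ samples.

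### D.1 Proof of Proposition 1

In task 1, the label is $1$. The input is $e_0$ with probability $\frac12$, and otherwise it is $e_0+e_j$ with $j$ uniform in $\{1,\dots,2n\}$. Task 2 is the point mass at $(x',-1)$, where $x'=e_0+\frac1{2n}\sum_{j=1}^{2n}e_j$. We work on the event that at least $n/4$ inputs of task 1 equal $e_0$. Its probability tends to $1$.

**First task.** Since $y_1=\Phi_1e_0$,
$$
S_1=e_0^\top\Phi_1^\top(\Phi_1\Phi_1^\top+I)^{-1}\Phi_1e_0\le1.
$$
By (2) and (3), $\|u_1\|\le1$ and $\frac n4(1-\langle u_1,e_0\rangle)^2\le1$. Therefore $\|u_1-e_0\|^2\le4/\sqrt n$, and $r:=1+f_1(x')=2+o(1)$.

**Second task.** Let $U$ be the set of indices $j\ge1$ not seen in task 1, so that $n\le|U|\le2n$. Then $P_2x'=\frac1{2n}\sum_{j\in U}e_j$. Hence $K_2=\frac bn\mathbf 1\mathbf 1^\top$ with $b=|U|/(4n)\le\frac12$. Since $\tilde y_2=-r\mathbf 1$,
$$
\alpha_2=-\frac r{1+b}\mathbf 1,\qquad S_2=\frac{nr^2}{1+b},\qquad u_2=-\frac r{2(1+b)}\sum_{j\in U}e_j .
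$$

**Comparison.** For $j\in U$, we have $\langle u_1,e_j\rangle=0$, so $f_2(e_0+e_j)\le1-r/3$. These inputs have total probability at least $\frac14$. Thus $L_1(f_2)\ge\frac19-o(1)$.

On the other hand, $\operatorname{tr}K_1\le2n$ and $\operatorname{tr}K_2=b$, so $R_2\le(\sqrt2+r)/\sqrt n$. The first term of (P) is at most $1/n$, and its last term is $O(n^{-1/2})$. $\blacksquare$

### D.2 Proof of Proposition 2

**Correction 2.** Take $T=1$, the point mass at $(e_1,1)$, and $\ell\equiv c$. The population loss is $c$. Since $S_1\le1$ and $\operatorname{tr}K_1=n$, both $M_{1,1}$ and $R_{1,1}$ tend to $0$.

**Correction 3.** Take $T=1$, $\lambda=\frac12$ and the point mass at $(0,1)$. Then $K_1=0$ and the population loss is $1$. The complexity term is $0$, and $\lambda^2S_1/n=\frac12$.

**Correction 4.** Run SGD in dimension one on the point masses $(x_k,1)$, with $(x_1,x_2,x_3)=(1,2,4)$. Lemma 1 gives $w_k\to1/x_k$ and $S_k=O(1)$. The regularisation, complexity and confidence terms therefore tend to $0$. However,
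$$
L_1(f_3)\to\frac9{16},\qquad\text{whereas}\qquad\frac{H_{2,1}+H_{3,1}}n\to\frac14+\frac1{16}=\frac5{16}.
$$

**Correction 5.** Let task 1 have input $e_1$ and a uniform label, so that every predictor has loss at least $\frac12$. Let task 2 be the point mass at $(e_2,1)$. With probability $2^{-n_1}$, all labels of task 1 equal $1$. In that case $S_1,S_2\le1$ and $H_{2,1}=0$, so the training and complexity terms are $O(n_1^{-1/2})$. Fix a large $n_1$ and $\delta<2^{-n_1}$, and let $n_2\to\infty$. A confidence term based on $n_2$ tends to $0$, so the bound fails with probability greater than $\delta$.

**Correction 6.** Take $T=1$, label $1$, inputs uniform on $e_1,\dots,e_{2n}$, $\ell(a,y)=c\min\{1,|a-y|\}$ and $\lambda=1/c$. An input seen $m$ times receives the prediction $m/(m+\lambda)$, and contributes this same amount to $S_1$. Hence $L_1(f_1)\ge c/2$, $\hat L_1(f_1)\le1$ and $R_{1,1}\le1$. A fixed coefficient $C$ in place of $4c$ therefore fails for large $n$ once $c>2(1+C)$. $\blacksquare$
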